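\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ppad}{\mathsf{PPAD}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tv}{TV}
\DeclareMathOperator{\reg}{Reg}
\DeclareMathOperator{\swap}{SwapReg}

\title{Nash or Strong Correlated Equilibria in Bimatrix Games:\\
Conditional Lower Bounds and Nearly Matching Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
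Anagnostides, Farina, Panageas and Sandholm proved that learning in a bimatrix game can reach either an $\epsilon$-Nash equilibrium or a \emph{strong} coarse correlated equilibrium, where ignoring the recommendation costs a player $\Omega(\epsilon^6)$. They asked whether this dichotomy extends to \emph{correlated equilibria (CE)}. We show how far it does in normal-form games.

First, one can find in polynomial time either an $\epsilon$-Nash equilibrium or an exact CE in which ignoring the recommendation costs $\epsilon^2/16$. Uncoupled dynamics achieve a margin of the same order with an approximate CE. This order is optimal: under the exponential-time hypothesis (ETH) for $\ppad$, there is an absolute constant $K$ such that margin $K\epsilon^2$ requires quasi-polynomial time, for every sufficiently small fixed $\epsilon$.

Second, we ask that a player lose even if it retains $\log k$ bits of its recommendation. For $n$ actions and fixed $\epsilon$, a randomized algorithm still gives margin $\Omega(\epsilon^2)$. It takes time $n^{O(\log k)}$, and polynomial time for up to $\frac13\log\log n$ bits. Under ETH for $\ppad$ and the quasilinear PCP-for-$\ppad$ conjecture, the exponent $\log k$ is optimal for small $\epsilon$ up to a factor $(\log\log n)^{O(1)}$. Hence a polynomial-time dichotomy already fails at $(\log\log n)^{O(1)}$ bits.
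\end{abstract}

\section{Introduction}

Equilibrium computation in two-player general-sum games has long been shaped by a contrast between two solution concepts. A \emph{Nash equilibrium (NE)} needs no mediator, but it is intractable to approximate under standard assumptions~\cite{CDT,Rub}. A \emph{correlated equilibrium (CE)}~\cite{Aum} relies on private recommendations, but it can be found by linear programming and approached by uncoupled learning~\cite{BM}. The same is true of a \emph{coarse correlated equilibrium (CCE)}, where a deviating player must disregard its recommendation altogether.

Anagnostides, Farina, Panageas and Sandholm~\cite{AFPS} found that the difficulty of reaching a NE can be put to use. If optimistic mirror descent, with a smooth regularizer and a small learning rate, never visits an $\epsilon$-NE, then its average play is a \emph{strong} CCE. That is, both players lose a definite margin, of order $\epsilon^6$, by switching to any fixed action. Their first open question is whether this dichotomy extends from CCE to CE.

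The most literal extension would require every replacement of one recommended action by another to be strictly harmful. This fails for a simple reason: once an action is duplicated, no distribution has that property, and only the intractable alternative remains. The real content of the question lies between these two extremes. Can the strong CCE be required to be a CE, and with what margin? And how much of its recommendation may a deviating player use before strictness is lost? We answer both questions with conditional lower bounds and algorithms that match or nearly match them.

\subsection{Our Contributions}

We consider normal-form games with payoffs in $[0,1]$ and at most $n$ actions per player. A distribution is \emph{$(k,\delta)$-strong} if a player loses at least $\delta$ whenever it maps its recommendations into a set of at most $k$ actions. Such a deviation retains at most $\log k$ bits of the recommendation. The case $k=1$ is the strong CCE of~\cite{AFPS}, and $k=n-1$ is the literal extension above. Our first result determines the best margin up to a constant factor.

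\begin{theorem}[Abridged; Full Versions in Corollary~\ref{cor:margin} and Theorems~\ref{thm:dynamics} and~\ref{thm:algorithms}]
\label{thm:intro-margin}
There is an absolute constant $K$ such that, for every sufficiently small fixed $\epsilon>0$:
\begin{itemize}
\item Under ETH for $\ppad$, finding either an $\epsilon$-NE or a $(1,K\epsilon^2)$-strong $\epsilon$-CE requires time $n^{\log^{1-o(1)}n}$.
\item Either an $\epsilon$-NE or a $(1,\epsilon^2/16)$-strong exact CE can be found in polynomial time.
\item For every $\kappa\in(0,1]$, there are uncoupled dynamics that within $O(n\log n/(\kappa^2\epsilon^4))$ rounds either visit an $\epsilon$-NE or have a $(1,\epsilon^2/40)$-strong $\kappa$-CE as their average play.
\end{itemize}
\end{theorem}

The lower bound comes from a black-box transformation of an arbitrary game, in which one player charges the other an \emph{entry fee}. The incentive constraints of a CE force the fee to absorb all but $O(\epsilon^2)$ of the entrant's payoff. Yet every $\epsilon$-NE of the new game solves the original game to constant accuracy.

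Our second result shows that a margin of order $\epsilon^2$ is available for every $k$, and that the price of a larger $k$ is paid in running time.

\begin{theorem}[Abridged; Full Versions in Theorems~\ref{thm:algorithms} and~\ref{thm:bits}]
\label{thm:intro-bits}
Fix a sufficiently small $\epsilon>0$, and let $k\ge2$.
\begin{itemize}
\item A randomized algorithm finds either an $\epsilon$-NE or a $(k,\epsilon^2/144)$-strong exact CE in expected time $n^{O(\log k)}$. The expected time is polynomial if $k\le(\log n)^{1/3}$.
\item Assume ETH for $\ppad$ and the quasilinear PCP-for-$\ppad$ conjecture. There is a constant $c$ such that, for any regularly growing $k(n)\le n$ with $\log k\ge(\log\log n)^c$, time $n^{\log k/(\log\log n)^c}$ does not suffice for any positive margin.
\end{itemize}
\end{theorem}

Under these assumptions, the number of bits that a polynomial-time dichotomy can concede is therefore between $\frac13\log\log n$ and $(\log\log n)^{O(1)}$, out of the $\log n$ bits in a recommendation. The reason is structural. We show that if no $(k,\epsilon^2/144)$-strong CE exists, then finding an $\epsilon$-NE reduces to a game in which one player has only $O(k^3/\epsilon^2)$ strategies, however large $n$ is.

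\subsection{Further Related Work}

\paragraph{Nash or Strong Equilibria}
Besides~\cite{AFPS}, the closest work is that of Anagnostides, Farina, Sandholm and Zhang~\cite{AFSZ}. They compute an $\epsilon$-NE or an $\Omega(\epsilon^6)$-strong CCE in two-player concave games, in time polynomial in $\log(1/\epsilon)$. As in their proof, our algorithms assign dual weights to the players and must handle a weight close to zero. Both papers allow general convex strategy sets, which we do not. For normal-form games we add the CE constraints, improve $\epsilon^6$ to $\epsilon^2$ with an absolute constant, and treat $k>1$.

\paragraph{Duality and Markov Chains}
Reading the dual variables of the CE program as Markov chains goes back to Hart and Schmeidler~\cite{HS} and Nau and McCardle~\cite{NM}. Myerson's \emph{dual reduction}~\cite{Mye} restricts each player to the stationary distributions of its chain; see also Viossat~\cite{Vio}. Our algorithms can be viewed as a quantitative dual reduction that tolerates a positive dual value. Our dynamics are built on the swap-regret learner of Blum and Mansour~\cite{BM}. The idea that alternation might improve the dichotomy appears among the open problems of~\cite{AFPS}.

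\paragraph{Approximate Nash Equilibria}
Lipton, Markakis and Mehta~\cite{LMM} gave a quasi-polynomial algorithm based on sampling, which we reuse. Rubinstein~\cite{Rub} proved it essentially optimal under ETH for $\ppad$. Earlier, Babichenko, Papadimitriou and Rubinstein~\cite{BPR} reached that conclusion with the help of their PCP-for-$\ppad$ conjecture, using birthday repetition and a gadget of Alth\"ofer~\cite{Alt}. Our lower bound in terms of $k$ is an unbalanced version of their reduction.

\section{Preliminaries}

\paragraph{Notation and Conventions}
We write $[n]=\{1,\dots,n\}$, and $\log$ has base $2$. Probability vectors are rows, utility vectors are columns, and $\one$ is the all-ones column. Inequalities between vectors, matrices and scalars are entrywise. We let $\tv(x,x')=\frac12\|x-x'\|_1$. Numerical inputs to algorithms are rational, and running times suppress polynomial factors in the input length.

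\subsection{Bimatrix Games and Strong Correlated Equilibria}

Players $\cX$ and $\cY$ have at most $n\ge2$ actions each. Their payoff matrices $A$ and $B$ have entries in $[0,1]$. Define
\[
\gap_\cX(x,y)=\max_{x'}\,(x'-x)Ay^\top,\qquad
\gap_\cY(x,y)=\max_{y'}\,xB(y'-y)^\top .
\]
The pair $(x,y)$ is an \emph{$\epsilon$-NE} if both gaps are at most $\epsilon$. With respect to $\tv$, a player's gap is $1$-Lipschitz in its own strategy and $2$-Lipschitz in its opponent's.

Let $\mu$ be a distribution over action pairs. A \emph{deviation} is a row-stochastic matrix $P$ on a player's actions; maps from actions to actions are the $0/1$ deviations. The \emph{gain} of $P$ is $\langle\mu,PA-A\rangle$ for $\cX$ and $\langle\mu,BP^\top-B\rangle$ for $\cY$. We call $\mu$ a \emph{$\kappa$-CE} if every gain is at most $\kappa$, and a \emph{CE} if this holds with $\kappa=0$. The product distribution of a $\kappa$-NE is a $\kappa$-CE.

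\begin{definition}[Strong Distribution]
For $\delta>0$, a distribution is \emph{$(k,\delta)$-strong} if, for both players, every map that takes at most $k$ distinct values has gain at most $-\delta$.
\end{definition}

For example, take Shapley's $3\times3$ game, where $A_{ii}=B_{i,i+1}=1$ (indices modulo $3$) and all other payoffs are zero. The uniform distribution on these six cells is a CE. It pays each player $1/2$, while any fixed action earns $1/3$, so it is $(1,1/6)$-strong. It is not $(2,\delta)$-strong for any $\delta$, since $\cX$ can replace action $1$ by action $2$ at no cost.

\subsection{Complexity Assumptions}

\emph{ETH for $\ppad$}~\cite{BPR} asserts that \textsc{End-of-a-Line} instances of size $N$ require time $2^{\widetilde\Omega(N)}$. We use two published results.

\begin{theorem}[\cite{CDT,Rub}]
\label{thm:known}
Finding a $(1/n)$-NE of an $n\times n$ game is $\ppad$-hard. Moreover, there is a constant $\epsilon_R>0$ such that, under ETH for $\ppad$, finding an $\epsilon_R$-NE requires time $n^{\log^{1-o(1)}n}$.
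\end{theorem}

Only Theorem~\ref{thm:bits} needs the next assumption. In a \emph{polymatrix game}, each vertex of a graph chooses one strategy and receives the sum of its payoffs on the incident edges. The \emph{regret} of a vertex is its gain from a best response.

\begin{hypothesis}
\label{hyp:pcp}
There are constants $\alpha_0\in(0,1)$ and $c\ge2$ such that the following problem cannot be solved in time $2^{O(N/\log^cN)}$. Given a bipartite polymatrix game with $N$ vertices, degree at most $3$, two actions per vertex and edge payoffs in $[0,1]$, find a mixed profile whose regrets sum to at most $\alpha_0N$.
\end{hypothesis}

Up to an application of Markov's inequality, this is the form in which~\cite[Theorem~2 and Section~3]{BPR} combine ETH for $\ppad$ with the quasilinear PCP-for-$\ppad$ conjecture. A proof of the latter has been announced~\cite{OAI}; we do not rely on it. Our hardness reductions are deterministic, so they exclude randomized algorithms whenever the assumptions do.

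\subsection{Generators and Resolvents}

A \emph{generator} is a square matrix with nonnegative off-diagonal entries and zero row sums. For $\rho>0$, the \emph{resolvent} of a generator $Q$ is $R_\rho(Q)=\rho(\rho I-Q)^{-1}$. The vector $bR_\rho(Q)$ is the stationary distribution of the Markov chain $Q$ when it is restarted from $b$ at rate $\rho$, as in personalized PageRank.

\begin{lemma}
\label{lem:resolvent}
The matrix $R_\rho(Q)$ is stochastic. For every distribution $b$, the distribution $x=bR_\rho(Q)$ satisfies
\begin{equation}
\label{eq:resolvent}
-xQ=\rho\,(b-x).
\end{equation}
Suppose further that $Q=Q^0+\lambda(\one z-I)$ for a generator $Q^0$, a distribution $z$ and $\lambda>0$. Then for every $\rho\ge0$ a unique distribution $x(b,\rho)$ solves~\eqref{eq:resolvent}, and
\[
\tv\big(x(b,\rho),x(b',\rho)\big)\le\rho/\lambda,\qquad
\tv\big(x(b,\rho),x(b,\rho')\big)\le|\rho-\rho'|/\lambda .
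\]
\end{lemma}

\section{Main Results}

We now give the constructions and the precise statements. Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The Quadratic Barrier}

Let $(C,D)$ be an $n\times n$ game with payoffs in $[0,1]$. Let $\alpha\le1/6$ be the reciprocal of a positive integer, let $0<\epsilon\le\alpha^4/2$, and put $\gamma=2\epsilon/\alpha^2\le\alpha^2$.

In the \emph{entry-fee game}, $\cX$ picks a row $i\in[n]$ and a fee $v\in\{-1,-1+\alpha,\dots,1\}$. Player $\cY$ either enters with a column $j\in[n]$ or stays out, which we denote by $j=0$. The payoffs are
\[
\begin{aligned}
\bar A_{(i,v),j}&=C_{ij}+\alpha\,s(v,D_{ij})-\gamma v,
&\qquad \bar B_{(i,v),j}&=\gamma\,(D_{ij}-v)\qquad(j\in[n]),\\
\bar A_{(i,v),0}&=-\gamma v, & \bar B_{(i,v),0}&=0 .
\end{aligned}
\]
Here $s(v,d)=vd-v(v-\alpha)/2$ is a discrete form of the quadratic (Brier) scoring rule. It is affine in $d$ and satisfies
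\begin{equation}
\label{eq:score}
s(v+\alpha,d)-s(v,d)=\alpha\,(d-v).
\end{equation}
Since $|s|\le2$, all payoffs lie in $[-\frac12,\frac32]$. We obtain $(A,B)$ by adding $\frac12$ to each payoff and dividing by $2$.

\begin{theorem}[Entry-Fee Reduction]
\label{thm:fee}
The game $(A,B)$ has the following properties.
\begin{enumerate}
\item No $\epsilon$-CE is $(1,\delta)$-strong with $\delta>4\epsilon^2/\alpha^5$.
\item In every $\epsilon$-NE, $\cY$ enters with positive probability. The distribution of $i$, together with the distribution of $j$ conditional on entry, is a $7\alpha$-NE of $(C,D)$.
\end{enumerate}
\end{theorem}

The score rewards $\cX$ for matching the fee to the expected value of $D_{ij}$, and the term $-\gamma v$ biases the fee slightly downward. Treat $\alpha$ as a constant. In a CE, raising the fee must be unprofitable, so the entrant keeps only $O(\gamma)$ of that value. Its payoffs are scaled by another factor $\gamma$, which leaves a margin of $O(\gamma^2)$. On the other hand, $\cY$ must enter with probability $\Omega(\gamma)$, or else the bias would drive the fee to $-1$ and make entry attractive. An $\epsilon$-NE is accurate enough to resolve what happens on an event of that probability.

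\begin{corollary}[Optimality of the Quadratic Margin]
\label{cor:margin}
Consider the problem of finding either an $\epsilon$-NE or a $(1,\delta)$-strong $\epsilon$-CE.
\begin{enumerate}
\item There are constants $K,\epsilon_0>0$ such that, under ETH for $\ppad$, the problem with $\delta=K\epsilon^2$ requires time $n^{\log^{1-o(1)}n}$ for every fixed $\epsilon\in(0,\epsilon_0]$.
\item For every fixed $\tau\in(0,2)$, the problem with $\delta=\epsilon^{2-\tau}$ is $\ppad$-hard for inverse-polynomial $\epsilon$.
\end{enumerate}
\end{corollary}

Both statements also hold for every $k>1$, since a $(k,\delta)$-strong distribution is $(1,\delta)$-strong.

\subsection{Uncoupled Dynamics with Quadratic Margin}

As usual, after each round $\cX$ observes only $Ay^\top$ and $\cY$ observes only $(xB)^\top$. Play is divided into $E$ epochs of five rounds. Fix $\epsilon,\kappa\in(0,1]$ and let $M=1/\kappa$.

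Each player maintains a stochastic matrix $P$ and a distribution $z$. The vector $z$ and each row of $P$ are updated once per epoch by separate copies of Hedge, with uniform initialization and learning rate $\eta=\frac15\sqrt{n\ln n/E}$. If the player used strategies $x^{(t)}$ and observed utilities $u^{(t)}$ during the epoch, then row $i$ receives the utility vector $\sum_tx^{(t)}_iu^{(t)}$, and $z$ receives $\sum_tu^{(t)}$. Within an epoch, the player uses the generator
\[
Q=M(P-I)+(\one z-I).
\]
Let $x(b,\rho)$ and $y(b,\rho)$ be the distributions that Lemma~\ref{lem:resolvent} gives for the two players. Let $x^\circ$ and $y^\circ$ be their values at $\rho=0$, which do not depend on $b$. An epoch runs as follows.
\begin{itemize}
\item \emph{Round 1.} The players use $(x^\circ,y^\circ)$.
\item \emph{Round 2 ($\cX$ leads).} Player $\cY$ repeats $y^\circ$, and $\cX$ plays $x^+=x(b,\rho)$. Here $b$ is a best response to $y^\circ$, and $\rho$ is the least nonnegative multiple of $\epsilon/2$ with $\gap_\cX(x(b,\rho),y^\circ)\le\epsilon$.
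\item \emph{Round 3 ($\cY$ follows).} Player $\cX$ repeats $x^+$, and $\cY$ plays $y^+=y(b',\epsilon/2)$, where $b'$ is a best response to $x^+$.
\item \emph{Rounds 4 and 5.} These are Rounds 2 and 3 with the roles exchanged, again starting from $(x^\circ,y^\circ)$.
\end{itemize}

\begin{theorem}[Dichotomy for Correlated Equilibria]
\label{thm:dynamics}
Let $E\ge6400(M+1)^2n\ln n/\epsilon^4$ and $T=5E$. Then,
\begin{itemize}
\item either $(x^{(t)},y^{(t)})$ is an $\epsilon$-NE for some $t\le T$;
\item or the average play $\frac1T\sum_tx^{(t)}\otimes y^{(t)}$ is a $(1,\epsilon^2/40)$-strong $\kappa$-CE.
\end{itemize}
\end{theorem}

A stationary distribution breaks even against the player's own deviations. We show that, away from $\epsilon$-NE, the follower beats its deviations by $\epsilon^2/4$, while the leader still at least breaks even.

\subsection{Exact Equilibria and Partially Informed Deviations}

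There are exponentially many maps with at most $k$ values. We embed them in the polytope
\[
\cL_k=\Big\{L\text{ stochastic}:\ \sum_j\max_iL_{ij}\le k\Big\}.
\]
These are the channels of \emph{maximal leakage} at most $\log k$~\cite{IWK}. In particular, $\cL_1$ consists of the matrices $\one z$.

\begin{lemma}[Dual Certificate]
\label{lem:certificate}
Given $k$ and $\delta>0$, one can find in polynomial time either a $(k,\delta)$-strong CE or generators $Q_p=Q_p^0+\lambda_p(L_p-I)$, for $p\in\{\cX,\cY\}$, such that
\begin{equation}
\label{eq:certificate}
-Q_\cX A-BQ_\cY^\top\le\delta .
\end{equation}
Here $Q^0_p$ is a generator, $L_p\in\cL_k$, $\lambda_p\ge0$ and $\lambda_\cX+\lambda_\cY=1$.
\end{lemma}

Given a certificate and $\rho>0$, write $R_p=R_\rho(Q_p)$. The \emph{auxiliary game} is $(AR_\cY^\top,\,R_\cX B)$. In it, each player faces its opponent's strategy after that strategy has passed through a resolvent.

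\begin{lemma}[Lifting]
\label{lem:lifting}
If the two gaps of $(a,b)$ in the auxiliary game sum to at most $\xi$, then $(aR_\cX,bR_\cY)$ is a $(\xi+\delta/\rho)$-NE of $(A,B)$.
\end{lemma}

By exchanging the players, we may assume that $\lambda_\cY\ge1/2$. The main step is to show that $\cY$ then needs only a few strategies in the auxiliary game.

\begin{lemma}[Compression]
\label{lem:compression}
Suppose that $\lambda_\cY\ge1/2$ and $\delta\le\rho$, and let $r=\lceil16k^3/\rho^2\rceil$. In time polynomial in $n$ and $r$, one can sample $r$ mixed strategies of $\cY$ with the following property. With probability at least $1/2$, they include a $9\rho$-approximate best response in the auxiliary game to every mixed strategy of $\cX$.
\end{lemma}

\begin{theorem}[Algorithms]
\label{thm:algorithms}
Let $\epsilon\in(0,1/2]$. One can find either an $\epsilon$-NE or a $(k,\delta)$-strong CE
\begin{enumerate}
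\item in polynomial time, for $k=1$ and $\delta=\epsilon^2/16$;
\item in time $n^{O(K^2\log n)}$, for $k=1$ and $\delta=K\epsilon^2$ with any $K\ge1$;
\item in expected time $\min\big\{(1/\epsilon)^{O(k^3/\epsilon^2)},\ n^{O(\log(k/\epsilon)/\epsilon^2)}\big\}$, for any $k$ and $\delta=\epsilon^2/144$.
\end{enumerate}
\end{theorem}

The second item shows that the running time in Corollary~\ref{cor:margin} is also essentially tight. Our last result nearly matches the third item.

\begin{theorem}[The Cost of Retained Bits]
\label{thm:bits}
Assume Hypothesis~\ref{hyp:pcp}, with its constant $c$. There is $\epsilon_1>0$ with the following property. Let $k(n)$ be a polynomial-time computable integer function such that, for all large $n$,
\[
(\log\log n)^c\le\log k(n)\le\log n\qquad\text{and}\qquad k(2n)\le k(n)^2 .
\]
Then no algorithm running in time $n^{O(\log k(n)/(\log\log n)^c)}$ always finds either an $\epsilon_1$-NE or a distribution that is $(k(n),\delta)$-strong for some $\delta>0$.
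\end{theorem}

\section{Discussion and Open Problems}

The dichotomy of~\cite{AFPS} does extend to correlated equilibria of normal-form games. Under the stated assumptions, a polynomial-time extension has margin $\Theta(\epsilon^2)$ at best, and it can concede at most $(\log\log n)^{O(1)}$ bits of the recommendation. Several questions remain.
\begin{itemize}
\item Can the gap between $\frac13\log\log n$ and $(\log\log n)^{O(1)}$ bits be closed? By our reductions, this is a question about approximate NE in very unbalanced games.
\item Theorem~\ref{thm:fee} uses the CE constraints, and we make no claim that $\epsilon^2$ is optimal without them. Is it optimal for $(2,\delta)$-strong distributions that need not be CE?
\item Our dynamics follow a shared five-round schedule. Does a no-swap-regret algorithm with a single update rule satisfy Theorem~\ref{thm:dynamics}?
\end{itemize}

\appendix
\section{Omitted Proofs}
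\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:resolvent}]
Write $Q=m(P-I)$ with $m>0$ and $P$ stochastic. Then
\[
R_\rho(Q)=\frac{\rho}{\rho+m}\sum_{t\ge0}\Big(\frac{m}{\rho+m}\Big)^tP^t
\]
is stochastic, and $x(\rho I-Q)=\rho b$ is~\eqref{eq:resolvent}.

For the second part, a distribution $x$ satisfies~\eqref{eq:resolvent} if and only if $x((\rho+\lambda)I-Q^0)=\rho b+\lambda z$. The unique solution is the distribution
\[
x(b,\rho)=\frac{\rho b+\lambda z}{\rho+\lambda}\,R_{\rho+\lambda}(Q^0).
\]
Stochastic matrices do not increase $\tv$, which gives the first bound. Now let $x=x(b,\rho)$ and $x'=x(b,\rho')$. Subtracting their equations gives $(x'-x)((\rho+\lambda)I-Q^0)=(\rho'-\rho)(b-x')$. Hence $x'-x=\frac{\rho'-\rho}{\rho+\lambda}(b-x')R_{\rho+\lambda}(Q^0)$, which gives the second bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fee}]
We work in the unnormalized game $(\bar A,\bar B)$, where the accuracy is $\zeta=2\epsilon=\gamma\alpha^2$.

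\emph{Part 1.} Let $\mu$ be a $\zeta$-CE, and put $W=\E_\mu[1_{\{j\ne0\}}(D_{ij}-v)]$. Consider the deviation $(i,v)\mapsto(i,\min\{v+\alpha,1\})$. At each action pair, its gain is at least
\[
\alpha^2\,1_{\{j\ne0\}}(D_{ij}-v)-\gamma\alpha .
\]
For $v<1$ this is an equality, by~\eqref{eq:score}. For $v=1$ the gain is zero and the displayed quantity is negative. Taking expectations gives $\alpha^2W\le\zeta+\gamma\alpha\le2\gamma\alpha$, so
\begin{equation}
\label{eq:W}
W\le2\gamma/\alpha\le2\alpha .
\end{equation}
By always staying out, $\cY$ loses $\gamma W\le2\gamma^2/\alpha$. After normalization, this loss is at most $\gamma^2/\alpha=4\epsilon^2/\alpha^5$.

\emph{Part 2.} Let $(x,y)$ be a $\zeta$-NE. Let $q$ be the probability of entry, $\bar x$ the distribution of $i$, and $\bar v$ the expected fee. Put $m=\max_{j\in[n]}(\bar xD)_j\ge0$. The product $x\otimes y$ is a $\zeta$-CE, so~\eqref{eq:W} applies to it. We examine four deviations.

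First, $\cY$ may enter with its best column. Hence $\gamma(m-\bar v)\le\gamma W+\zeta$, and
\begin{equation}
\label{eq:fee-lower}
m-\bar v\le2\alpha+\alpha^2\le3\alpha .
\end{equation}
In particular, $\bar v+1\ge1/2$.

Second, $\cX$ may keep its row and set the fee to $-1$. By~\eqref{eq:score}, $s(v,d)-s(-1,d)\le2(v+1)$ for all $d\in[0,1]$. The players are independent, so this deviation gains at least $(\gamma-2\alpha q)(\bar v+1)$. It follows that $\gamma-2\alpha q\le2\zeta\le\gamma/3$. Therefore
\begin{equation}
\label{eq:entry}
q\ge\frac{\gamma}{3\alpha}>0\qquad\text{and}\qquad\frac{\zeta}{q}\le3\alpha^3 .
\end{equation}
Let $\bar y$ be the distribution of $j$ conditional on entry, and let $d_i=(D\bar y^\top)_i$. Against $y$, the action $(i,v)$ earns $q\,[(C\bar y^\top)_i+\alpha s(v,d_i)]-\gamma v$.

Third, $\cX$ may lower the fee by $\alpha$ whenever $v-\alpha>d_i$. This is feasible because $d_i\ge0$. By~\eqref{eq:score}, the gain is at least $q\alpha^2\,\E_x[(v-\alpha-d_i)_+]$. Using~\eqref{eq:entry}, we get
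\[
\bar v-\alpha-\bar xD\bar y^\top\le\frac{\zeta}{q\alpha^2}\le3\alpha .
\]
Together with~\eqref{eq:fee-lower}, this shows that $m-\bar xD\bar y^\top\le7\alpha$.

Fourth, $\cX$ may keep its fee and replace its row by a best response to $\bar y$ under $C$. Let $g$ be the row player's gap at $(\bar x,\bar y)$ in $(C,D)$. Since $|s(v,d)-s(v,d')|\le1$ for $d,d'\in[0,1]$, the gain is at least $q(g-\alpha)$. Thus $g\le\alpha+3\alpha^3\le7\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:margin}]
Suppose that $\delta>4\epsilon^2/\alpha^5$. By Theorem~\ref{thm:fee}, a solver run on the entry-fee game must return an $\epsilon$-NE, and this yields a $7\alpha$-NE of $(C,D)$. The entry-fee game has $O(n/\alpha)$ actions per player.

For the first claim, take a constant $\alpha$ with $7\alpha\le\epsilon_R$, and set $K=5/\alpha^5$ and $\epsilon_0=\alpha^4/2$. For the second, take $\alpha=1/(7n)$ and $\epsilon=\alpha^r$ for an integer $r\ge\max\{5,6/\tau\}$. Then $\epsilon\le\alpha^4/2$ and $\epsilon^{-\tau}\ge\alpha^{-6}>4/\alpha^5$. In both cases Theorem~\ref{thm:known} completes the proof.
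\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dynamics}]
If a player with generator $Q$ uses $x$ and observes $u$, we call $-xQu$ its \emph{surplus} in that round. The surplus is at most $M+1$. By~\eqref{eq:resolvent}, it equals $\rho(b-x)u$ when $x=x(b,\rho)$. Thus it vanishes at the stationary distribution, whatever $u$ is. It also follows that $\gap_\cX(x(b,\rho),y^\circ)\le(M+1)/\rho$ in Round 2, so the leader's choice of $\rho$ exists.

Assume that no round is an $\epsilon$-NE. We claim that each player's surplus in each epoch is at least $\epsilon^2/4$. Round 1 contributes zero, so by symmetry it suffices to examine the leader and the follower in Rounds 2 and 3. Note that $\tv(y^+,y^\circ)\le\epsilon/2$ by Lemma~\ref{lem:resolvent}.

\emph{The follower.} Its surplus in Round 2 is zero. In that round the leader's gap is at most $\epsilon$, so $\gap_\cY(x^+,y^\circ)>\epsilon$. Hence $\gap_\cY(x^+,y^+)>\epsilon/2$. The follower's surplus in Round 3 is $\frac\epsilon2\gap_\cY(x^+,y^+)>\epsilon^2/4$.

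\emph{The leader.} If $\rho=0$, its surplus is zero in both rounds. Otherwise the gap at $\rho-\epsilon/2$ exceeds $\epsilon$, and Lemma~\ref{lem:resolvent} gives $(b-x^+)A(y^\circ)^\top>\epsilon/2$. The entries of $(b-x^+)A$ lie in $[-1,1]$, so $(b-x^+)A(y^+)^\top>-\epsilon/2$. Multiplying by $\rho$ and adding shows that the leader's total surplus is nonnegative. This proves the claim.

Now fix a player, and define its external and swap regrets by
\[
\reg=\max_{z^*}\sum_{t=1}^T(z^*-x^{(t)})u^{(t)},\qquad
\swap=\max_{P^*}\sum_{t=1}^Tx^{(t)}(P^*-I)u^{(t)} .
\]
On utility vectors $g^1,\dots,g^E$ with entries in $[0,1/\eta]$, the standard analysis of Hedge bounds its regret by $\ln n/\eta+\eta\sum_e\|g^e\|_\infty^2$. Here $\eta\le1/5$. In each epoch, the sup-norms of the vectors given to the rows of $P$ sum to at most $5$. So the regrets of the rows sum to at most
\[
\Gamma:=\frac{n\ln n}{\eta}+25\eta E=10\sqrt{En\ln n},
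\]
and the regret of the copy that controls $z$ is also at most $\Gamma$. Writing $Q^{(t)}$ for the generator used in round $t$, we obtain
\[
M\cdot\swap+\reg\ \le\ (M+1)\Gamma+\sum_{t=1}^Tx^{(t)}Q^{(t)}u^{(t)}
\ \le\ \frac{\epsilon^2E}{8}-\frac{\epsilon^2E}{4}\ =\ -\frac{\epsilon^2T}{40}.
\]
Since $\swap\ge0$, we have $\reg\le-\epsilon^2T/40$. Since $\reg\ge-T$, we have $\swap\le T/M=\kappa T$. Under the average play, the largest gain of a constant deviation is $\reg/T$, and the largest gain of any deviation is $\swap/T$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:certificate}]
Consider
\[
\delta^*=\max_{\mu\text{ a CE}}\ \min_{\lambda,L_\cX,L_\cY}\
\big\langle\mu,\ -\lambda_\cX(L_\cX-I)A-\lambda_\cY B(L_\cY-I)^\top\big\rangle ,
\]
where $\lambda$ is a distribution on the two players and $L_p\in\cL_k$. In the variables $\lambda_p$ and $\lambda_pL_p$, the objective is bilinear. After adding a variable for each column maximum, the inner feasible set is described by polynomially many linear constraints. The set of CE is a nonempty polytope.

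Exchange the two optimizations by the minimax theorem, and dualize the CE constraints. There is one constraint for each replacement of an action by another, so their multipliers form the off-diagonal entries of generators $Q_\cX^0$ and $Q_\cY^0$. This gives
\[
\delta^*=\min_{\lambda,\,L_p,\,Q_p^0}\ \max_{i,j}\ \big(-Q_\cX A-BQ_\cY^\top\big)_{ij}.
\]
Both expressions for $\delta^*$ can be solved as linear programs of polynomial size. If $\delta^*\ge\delta$, an optimal $\mu$ is $(k,\delta)$-strong, because $\cL_k$ contains every map with at most $k$ values. Otherwise an optimal solution of the second program satisfies~\eqref{eq:certificate}. If $\lambda_p=0$, we take any $L_p\in\cL_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lifting}]
Let $x=aR_\cX$ and $y=bR_\cY$. The gaps of $(a,b)$ in the auxiliary game are $\gap_\cX(a,y)$ and $\gap_\cY(x,b)$. Multiply~\eqref{eq:certificate} by $x$ on the left and by $y^\top$ on the right. By~\eqref{eq:resolvent},
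\[
(a-x)Ay^\top+xB(b-y)^\top\le\delta/\rho .
\]
Adding the two auxiliary gaps to the left side turns it into $\gap_\cX(x,y)+\gap_\cY(x,y)$. Both terms are nonnegative, so each is at most $\xi+\delta/\rho$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compression}]
Write $\lambda=\lambda_\cY$, and let $Z=R_\lambda(Q_\cY^0)L_\cY$. The rows of $Z$ are mixtures of the rows of $L_\cY$, so $Z\in\cL_k$. Let $w_l=\max_jZ_{jl}$, and let $\nu$ be the distribution proportional to $w$. Then $\nu_l\ge Z_{jl}/k$ for all $j$ and $l$. We draw $l_1,\dots,l_r$ independently from $\nu$ and output the corresponding rows of $Z$.

\emph{Step 1: good rows have large measure.} Fix a strategy $a$, and put $x=aR_\cX$ and $u=(xB)^\top$. Let $g=(\max_ju_j)\one-u$, whose entries lie in $[0,1]$. Against $a$, row $l$ of $Z$ falls short of a best response by exactly $(Zg)_l$.

By~\eqref{eq:resolvent}, the entries of $xQ_\cX A$ lie in $[-\rho,\rho]$. Multiplying~\eqref{eq:certificate} by $x$ therefore gives $Q_\cY g=-Q_\cY u\le\delta+\rho\le2\rho$. Equivalently,
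\[
\lambda L_\cY g\le(\lambda I-Q_\cY^0)g+2\rho\one .
\]
Apply the nonnegative matrix $(\lambda I-Q^0_\cY)^{-1}$, whose rows sum to $1/\lambda\le2$. We get $Zg\le g+4\rho\one$, and hence $Z^2g\le g+8\rho\one$. For an action $j$ with $g_j=0$, this says that $\sum_lZ_{jl}(Zg)_l\le8\rho$. So the function $\psi_g(l)=(9\rho-(Zg)_l)_+$ satisfies
\begin{equation}
\label{eq:mass}
\E_\nu\psi_g\ \ge\ \frac1k\sum_lZ_{jl}\,\psi_g(l)\ \ge\ \frac\rho k .
\end{equation}

\emph{Step 2: one sample works for all $a$.} Let
\[
S=\sup_g\Big(\E_\nu\psi_g-\frac1r\sum_{t=1}^r\psi_g(l_t)\Big),
\]
where $g$ ranges over all vectors with entries in $[0,1]$. Taking $g=0$ shows that $S\ge0$.

We use two standard facts~\cite[Lemmas~26.2 and~26.9]{SB}. The expectation of such a supremum is at most twice the Rademacher average of the function class. Composing the class with a $1$-Lipschitz function does not increase that average. With independent uniform signs $\sigma_t$, these facts give
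\begin{align*}
\E S&\le\frac2r\,\E\sup_g\sum_t\sigma_t(Zg)_{l_t}
\le\frac2r\,\E\sum_j\Big|\sum_t\sigma_tZ_{l_tj}\Big|\\
&\le\frac2r\,\E\sum_j\Big(w_j\sum_tZ_{l_tj}\Big)^{1/2}
\le\frac2r\sqrt{kr}\le\frac{\rho}{2k}.
\end{align*}
The third inequality uses Jensen's inequality and $Z_{l_tj}^2\le w_jZ_{l_tj}$. The fourth is Cauchy--Schwarz, with $\sum_jw_j\le k$ and $\sum_{t,j}Z_{l_tj}=r$.

By Markov's inequality, $S<\rho/k$ with probability at least $1/2$. On that event,~\eqref{eq:mass} shows that for every $a$ there is a $t$ with $\psi_g(l_t)>0$. This means that $(Zg)_{l_t}<9\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithms}]
Run the algorithm of Lemma~\ref{lem:certificate}. If it returns a CE, we are done. Otherwise we have a certificate, and we may assume that $\lambda_\cY\ge1/2$. When $k=1$, Lemma~\ref{lem:resolvent} gives
\begin{equation}
\label{eq:narrow}
\tv(bR_\cY,b'R_\cY)\le2\rho\qquad\text{for all distributions }b,b'.
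\end{equation}

We will also use the following standard observation. Let $(a^*,b^*)$ be an exact NE of some game. Suppose that $b$ is supported within the support of $b^*$, and that replacing $b^*$ by $b$ changes the payoff of every row by at most $\xi/2$. Then $(a^*,b)$ has row gap at most $\xi$ and column gap zero. For a fixed $b$, these two conditions are linear in the row strategy. So it suffices to enumerate a list that contains such a $b$ and solve one linear program for each entry. The same holds with the players exchanged.

\emph{Item 1.} Take $\rho=\epsilon/8$ and any distribution $b'$. Let $a$ be a best response to $b'R_\cY$, and let $b$ be a best response to $aR_\cX$. In the auxiliary game, the column gap of $(a,b)$ is zero, and its row gap is at most $4\rho$ by~\eqref{eq:narrow}. Lemma~\ref{lem:lifting} gives accuracy $4\rho+\delta/\rho=\epsilon$.

\emph{Item 2.} Take $\rho=2K\epsilon$, so that $\delta/\rho=\epsilon/2$. By~\eqref{eq:narrow}, the entries in each row of $AR_\cY^\top$ lie in an interval of length $4K\epsilon$. Let $(a^*,b^*)$ be a NE of the auxiliary game. By Hoeffding's inequality and a union bound, some empirical distribution of $O(K^2\log n)$ samples from $b^*$ changes every row payoff by at most $\epsilon/4$. There are $n^{O(K^2\log n)}$ empirical distributions of that size. Apply the observation with $\xi=\epsilon/2$, and then Lemma~\ref{lem:lifting}.

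\emph{Item 3.} Take $\rho=\epsilon/12$, so that $\delta=\rho^2$. In the auxiliary game, restrict $\cY$ to the $r=O(k^3/\epsilon^2)$ strategies from Lemma~\ref{lem:compression}. The observation gives two ways to find a $\rho$-NE of this restricted game.
\begin{itemize}
\item Round each coordinate of $b^*$ up or down to a multiple of $1/\lceil r/\rho\rceil$, preserving the sum. This does not enlarge the support, and it moves $b^*$ by at most $\rho/2$ in $\tv$. There are $(1/\rho)^{O(r)}$ candidates.
\item Replace $a^*$ by an empirical distribution of $O(\log r/\rho^2)$ samples. For some choice of samples, each of the $r$ column payoffs changes by at most $\rho/2$. There are $n^{O(\log r/\rho^2)}$ candidates.
\end{itemize}
We use the shorter list. With probability at least $1/2$, the resulting pair has gaps at most $\rho$ and $10\rho$ in the full auxiliary game. Lemma~\ref{lem:lifting} then gives accuracy $11\rho+\delta/\rho=\epsilon$. We check the output and repeat if necessary. The expected number of attempts is at most two.
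\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bits}]
Fix a positive rational $\theta\le\alpha_0/1000$, and put $\epsilon_1=\theta^2/5$. Take a polymatrix game as in Hypothesis~\ref{hyp:pcp}, with sides $U$ and $V$. We discard isolated vertices, since their regret is zero. Let $h\le N$ be a positive integer to be chosen below, and let $m=\lceil N/h\rceil$.

\emph{An unbalanced partition.} Split $V$ into sets $V_1,\dots,V_h$ of size at most $m$. Say that two vertices of $U$ \emph{conflict} if both have a neighbor in the same $V_j$. Each vertex conflicts with at most $3(3m-1)$ others. Greedy coloring therefore splits $U$ into conflict-free sets $U_1,\dots,U_{9m}$; empty sets are allowed. At most one vertex of $U_i$ has a neighbor in any given $V_j$. Thus $|U_i|\le h$, and at most three edges join $U_i$ to $V_j$.

\emph{The game.} Player $\cX$ picks $i\in[9m]$, an action for each vertex of $U_i$, and a set $J\subseteq[h]$. Player $\cY$ picks $j\in[h]$, an action for each vertex of $V_j$, and a set $I\subseteq[9m]$. So $\cX$ has at most $9m\,4^h$ actions, and $\cY$ has at most $h\,2^{10m}$. Let
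\[
H=\Big(1_{\{j\in J\}}-\frac{|J|}{h}\Big)-\Big(1_{\{i\in I\}}-\frac{|I|}{9m}\Big).
\]
Let $F_\cX\in[0,1]$ be one third of the total payoff to $U_i$ on the edges between $U_i$ and $V_j$. Define $F_\cY$ likewise for $V_j$. The payoffs are $H+\theta F_\cX$ and $-H+\theta F_\cY$. They lie in $[-2,3]$, so an $\epsilon_1$-NE of the game rescaled to $[0,1]$ is a $\theta^2$-NE for these payoffs.

\emph{Decoding.} Fix a $\theta^2$-NE. Let $p$ and $q$ be the distributions of $i$ and $j$, and let $d_p$ and $d_q$ be their $\tv$ distances from uniform. By choosing $i$ uniformly and $J=\{j:q_j>1/h\}$, player $\cX$ earns at least $d_q$. Hence $d_q\le\E H+\theta+\theta^2$. Similarly $d_p\le-\E H+\theta+\theta^2$, and so $d_p+d_q\le4\theta$.

Assign to each vertex of $U_i$ the distribution of its action conditional on $i$, chosen arbitrarily if $p_i=0$. Do the same for $V$. Now let all vertices of $U$ switch to best responses to this profile. Let $\Delta_{ij}\in[-1,1]$ be one third of the resulting change in their expected payoff on the edges between $U_i$ and $V_j$. The regrets in $U$ sum to $3\sum_{i,j}\Delta_{ij}$.

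Player $\cX$ can make these switches while keeping $i$ and $J$, which leaves $H$ unchanged. Therefore $\theta\sum_{i,j}p_iq_j\Delta_{ij}\le\theta^2$. Passing from $p\otimes q$ to the uniform distribution gives
\[
\frac{1}{9mh}\sum_{i,j}\Delta_{ij}\le\theta+2(d_p+d_q)\le9\theta .
\]
Since $mh\le2N$, the regrets in $U$ sum to at most $486\,\theta N$. The same bound holds for $V$, so the total regret is at most $\alpha_0N$.

\emph{Choice of parameters.} Let $N$ be large. Let $\ell$ be the least integer with $\ell\log k(2^\ell)\ge100N$, and put $n=2^\ell$, $k=k(n)$ and $\beta=\log k$. The assumptions on $k(\cdot)$ give
\[
100N\le\ell\beta\le400N,\qquad(\log\ell)^c\le\beta\le\ell .
\]
In particular, $\ell\ge10\sqrt N$ and $\beta\le20\sqrt N$. Choose $h=\lfloor\beta/4\rfloor$. Then $\beta/5\le h\le N$ and $m\le\ell/20+1$. Player $\cY$ has at most $\ell\,2^{\ell/2+10}\le n$ actions, and $\cX$ has at most $\ell\,2^{\beta/2}\le k$ actions.

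The identity map of $\cX$ takes at most $k$ values and has gain zero. So no distribution is $(k,\delta)$-strong for any $\delta>0$. This remains true if we pad the game to size $n\times n$ by duplicating actions, since $\cX$ can map each copy to its original. An algorithm as in the statement must therefore return an $\epsilon_1$-NE. Including the construction and the decoding, the total running time is
\[
2^{O(\ell\beta/(\log\ell)^c)}=2^{O(N/\log^cN)},
\]
which contradicts Hypothesis~\ref{hyp:pcp}.
\end{proof}

\end{document}
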